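\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dT}{\partial_T^x}
\newcommand{\bx}{\bar{x}}

\title{Robust Optimization with Differences of Tangentially Convex Functions:\\
Finite Reduction and Multipliers without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies robust optimization problems in $\R^n$ whose objective and
constraints are differences of tangentially convex (DTC) functions, or are
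merely Lipschitz. Let the data be $\alpha$-H\"older in the uncertain parameter,
and add a $\beta$-H\"older function of that parameter, where $\beta<\alpha$. For
almost every such function, the problem reduces near each local minimizer to at
most $n+1$ fixed scenarios, and the Lagrangian is Fr\'echet stationary. No
constraint qualification is needed, and for DTC data one multiplier vector
serves all subgradients of the subtracted functions. The range $\beta<\alpha$ is
sharp. The example showing this also shows that recent optimality conditions of
Mashkoorzadeh and Movahedian can fail for an individual instance. For individual
instances we prove stronger forms of those conditions, under hypotheses that
cannot be weakened.
\end{abstract}

\section{Introduction}
The data of an optimization model are seldom known exactly. The robust approach
asks for a decision that is feasible in every scenario and has the least
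worst-case cost. It leads to the problem
\[
\begin{array}{ll}
\min & \psi_0(x):=\max_{v\in V_0}f(x,v)\hspace{3cm}(RP)\\[2pt]
\mbox{s.t.} & x\in S:=\{x\in\R^n\mid f(x,v)\le0\ \ \forall v\in V_1\},
\end{array}
\]
where $V_0,V_1\subseteq\R^q$ are disjoint nonempty compact sets. We put
$V:=V_0\cup V_1$. Several uncertain constraints are covered by taking for $V_1$
a disjoint union of their uncertainty sets. At a point $\bx\in S$, the
\emph{active scenarios} are the elements of
\[
I_0:=\{v\in V_0\mid f(\bx,v)=\psi_0(\bx)\}\quad\mbox{and}\quad
I_1:=\{v\in V_1\mid f(\bx,v)=0\}.
\]

For Lipschitz data, multiplier rules for $RP$ are usually written with Clarke or
limiting subdifferentials, or with subgradients at nearby points
\cite{LS,MoN,PA}. A qualification condition makes the multiplier of the
objective nonzero; see \cite{BT} for a recent instance. Rules involving only
derivatives at the minimizer are known for equidifferentiable families \cite{BB}
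and for DC families with a common control function \cite{CLP}.

Mashkoorzadeh and Movahedian \cite{MM} consider $f=g-h$ with $g$ and $h$
tangentially convex in $x$, and $h=0$ on $V_1$. Their main results
\cite[Theorems 7--9]{MM} use the assumptions $A_1$--$A_4$ recalled in
Section~\ref{max}. They assert that, under an error bound, a local minimizer
satisfies
\begin{equation}\label{old}
0\in\co\bigcup_{v\in I_0}\big(\dT g(\bx,v)-\dT h(\bx,v)\big)
+\cone\bigcup_{v\in I_1}\dT g(\bx,v),
\end{equation}
and that under an Abadie condition the same holds with the closure of the cone.
Example~\ref{counter} shows that these assertions are false as stated, because
the underlying Danskin formula \cite[Theorem 1]{MM} can fail. One must therefore
either exclude some instances or change the hypotheses. We do each in turn, and
in both cases obtain more than (\ref{old}). Write $RP_c$ for the problem with
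$f(x,v)+c(v)$ in place of $f(x,v)$. This perturbation changes no derivative
in~$x$.
\begin{itemize}
\item[1.] Our main result, Theorem~\ref{main}, concerns data that are
$\alpha$-H\"older in $v$. Let $0\le\beta<\alpha$. For almost every
$c\in C^\beta(V)$, in the sense of prevalence, $RP_c$ coincides near each local
minimizer $\bx$ with a problem having $r\le n+1$ scenarios, and
\begin{equation}\label{new}
\sum_{i=1}^r\lambda_i\,\dT h(\bx,v_i)\subseteq
\sum_{i=1}^r\lambda_i\,\dT g(\bx,v_i)
\end{equation}
for some multipliers satisfying
\begin{equation}\label{mult}
\lambda_1,\dots,\lambda_r\ge0,\qquad\sum_{i:\,v_i\in V_0}\lambda_i=1.
\end{equation}
Condition (\ref{old}) says only that two such sums intersect. We use neither a
constraint qualification nor $A_4$, and the constraints may be DTC. The theorem
has a version for arbitrary Lipschitz data.
\item[2.] For $\beta\ge\alpha$, even (\ref{old}) can fail on an open set of
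perturbations. Under a one-sided uniformity condition, however, (\ref{new})
holds for almost every $C^k$ perturbation as well (Theorem~\ref{smooth}).
\item[3.] For a fixed instance we obtain multipliers for every selection of
$\dT h$ (Theorem~\ref{fixed}). Neither the hypothesis on the objective nor the
constraint qualifications can be weakened (Theorem~\ref{necessary}).
\end{itemize}

Several ingredients come from earlier work. With finitely many constraints, the
existence of multipliers for almost every right-hand side is classical
\cite{Clarke,SR}, as is their relation to the value function. For smooth
semi-infinite programs, generic data admit a local reduction to finitely many
scenarios that move with $x$; see \cite{GJS} and its references. Our bound $n+1$
comes from a dimension count similar to that of \cite{BC}. Selection-wise
multipliers are standard in quasidifferentiable programming \cite{Dol}, and
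Theorem~\ref{necessary} is in the spirit of \cite{GT}.

The main new step is Lemma~\ref{finite}, which yields scenarios that do not move
with $x$. Its closest antecedent known to us is the discreteness of the contact
set of Brownian motion with its Lipschitz minorant \cite{AE}. Conditioning on
all random coefficients but one is the device of the isolation lemma \cite{MVV},
and multiscale random series were used to prove prevalence in ergodic
optimization in \cite{BZ}.

Section~\ref{pre} collects the tools we need. Section~\ref{max} proves the
finite reduction of the max function, and Section~\ref{CQ} discusses constraint
qualifications. The optimality conditions, and examples showing their sharpness,
are in Section~\ref{OPT}.

\section{Preliminaries}\label{pre}
We begin with notation and some known results. Norms on $\R^n$ and $\R^q$ are
Euclidean, $\mathbb{B}_\delta(x)$ is a closed ball, and $a^+:=\max\{a,0\}$. The
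closure, convex hull and convex conic hull are written $\cl$, $\co$ and $\cone$.
We agree that $\cone\emptyset=\{0\}$ and $\sup\emptyset=-\infty$.

The contingent cone $T(\bx;S)$ consists of all limits of $(x_k-\bx)/t_k$ with
$x_k\in S$ and $t_k\downarrow0$. The Fr\'echet subdifferential
$\hat\partial\varphi(\bx)$ consists of all $\xi$ such that
$\varphi(x)\ge\varphi(\bx)+\langle\xi,x-\bx\rangle-o(\|x-\bx\|)$.

\begin{definition}
A function $\varphi:\R^n\to\R$ is \emph{tangentially convex} at $\bx$ if
$\varphi'(\bx;d):=\lim_{t\downarrow0}(\varphi(\bx+td)-\varphi(\bx))/t$ exists,
is finite, and is convex in $d$. Its \emph{tangential subdifferential}
$\partial_T\varphi(\bx)$ is then the nonempty compact convex set with support
function $\varphi'(\bx;\cdot)$.
\end{definition}

For a function of $(x,v)$, the symbols $f'(x,v;d)$ and $\dT$ refer to the
variable $x$.

Let $C^0(V)$ be the space of continuous functions on $V$ with the supremum norm.
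For $0<\beta\le1$, let $C^\beta(V)$ be the space of $\beta$-H\"older functions,
normed by the supremum norm plus the H\"older seminorm. (Thus $\beta=1$ means
Lipschitz.) A Banach space $\mathcal C$ is \emph{admissible} if it is
continuously embedded in $C^0(V)$ and contains the restrictions to $V$ of all
$C^\infty$ functions. Examples are the spaces $C^\beta(V)$ and the spaces of
restrictions of $k$ times continuously differentiable functions.

\begin{definition}[\cite{HSY}]
A Borel subset $Z$ of a Banach space $\mathcal C$ is \emph{shy} if some
compactly supported Borel probability measure vanishes on every translate of
$Z$. A property holds for \emph{almost every} $c\in\mathcal C$, or is
\emph{prevalent}, if it holds outside a shy set.
\end{definition}

Shy sets have empty interior and are closed under countable unions. In finite
dimensions they are the Lebesgue null Borel sets \cite{HSY}. In the definition
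it suffices that the measure be carried by a separable closed subspace, since it
can then be restricted to a compact set of positive measure. In particular, a
Borel set $Z$ is shy if there are $\theta_1,\dots,\theta_r\in\mathcal C$ such
that $\{s\in\R^r\mid c+\sum s_i\theta_i\in Z\}$ is null for every $c$.

Chabrillac and Crouzeix \cite{CC} proved that a real function on $\R^r$ that is
nondecreasing in each variable is Fr\'echet differentiable almost everywhere. We
need the following extended-valued form.

\begin{lemma}\label{mono}
Let $m:\R^r\to\R\cup\{+\infty\}$ be nondecreasing in each variable. For almost
every $s$ with $m(s)<\infty$, the function $m$ is finite near $s$ and Fr\'echet
differentiable at $s$.
\end{lemma}
\begin{proof}
Put $D:=\{m<\infty\}$ and $\mathbf 1:=(1,\dots,1)$. If $s\in\cl D$, then
$s-t\mathbf 1$ is interior to $D$ for all $t>0$. So the boundary of $D$ meets
each line parallel to $\mathbf 1$ at most once, and is null. The interior of $D$
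is covered by the interiors of countably many closed boxes contained in $D$.
Apply the cited theorem to $m$ composed with the projection onto each box.
\end{proof}

We also use Michael's selection theorem.

\begin{lemma}[\cite{Michael}]\label{mich}
A lower semicontinuous multifunction on a compact metric space, with nonempty
closed convex values in $\R^n$, has a continuous selection through any given
point of its graph.
\end{lemma}

\section{Max Function}\label{max}
This section shows that, for almost every perturbation, a max function is
locally a maximum of finitely many of its constituents. Let
$g,h:\R^n\times V\to\R$ and $f:=g-h$. The assumptions of \cite{MM} are as
follows.
\begin{itemize}
\item[$(A_1)$] $g$ is upper semicontinuous (u.s.c.) and $h$ is lower
semicontinuous (l.s.c.).
\item[$(A_2)$] $g$ and $h$ are locally Lipschitz in $x$, uniformly in $v$.
\item[$(A_3)$] $g(\cdot,v)$ and $h(\cdot,v)$ are tangentially convex at every
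point, for every $v$.
\item[$(A_4)$] For all $x$ and $d$, $g'(x,\cdot\,;d)$ is u.s.c.\ and
$h'(x,\cdot\,;d)$ is l.s.c.
\end{itemize}
\emph{Only $A_1$ and $A_2$ are standing assumptions.} Since $h=0$ is allowed,
they impose no DTC structure. Some results use one of two further conditions, in
which $0<\alpha\le1$.
\begin{itemize}
\item[$(H_\alpha)$] For each bounded $X\subseteq\R^n$, the functions
$f(x,\cdot)-f(0,\cdot)$, $x\in X$, are $\alpha$-H\"older on $V$ with a common
constant.
\item[$(UD)$] For all $x,d\in\R^n$ and $\bar v\in V$,
$\displaystyle\limsup_{t\downarrow0,\,v\to\bar v}
\frac{f(x+td,v)-f(x,v)}{t}\le f'(x,\bar v;d)$.
\end{itemize}
For a nonempty compact set $U\subseteq V$, put
\[
\psi_U(x):=\max_{v\in U}f(x,v),\qquad U(x):=\{v\in U\mid f(x,v)=\psi_U(x)\},
\]
and $\psi_j:=\psi_{V_j}$. These max functions are locally Lipschitz. A
superscript $c$ means that $g$ is replaced by $g+c$, where $c\in C^0(V)$. This
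replacement preserves each of the six assumptions.

Under $A_3$, \emph{Danskin's formula} for $\psi_U$ at $x$ is the statement
\begin{equation}\label{dan}
\psi_U'(x;d)\mbox{ exists and equals }\sup_{v\in U(x)}f'(x,v;d)
\qquad\forall d\in\R^n.
\end{equation}
The following sufficient condition is proved by the standard envelope argument
(compare \cite{MS}).

\begin{proposition}\label{danskin}
Under $A_3$, the lower limit of $(\psi_U(x+td)-\psi_U(x))/t$ as $t\downarrow0$
is at least the supremum in (\ref{dan}). If $UD$ also holds, then so does
(\ref{dan}).
\end{proposition}
\begin{proof}
For $v\in U(x)$ we have $\psi_U\ge f(\cdot,v)$, with equality at $x$. This gives
the first claim. Next let $t_k\downarrow0$ realize the upper limit, and take
$u_k\in U(x+t_kd)$. We may assume that $u_k\to u$, and then $u\in U(x)$ by $A_1$
and the continuity of $\psi_U$. Since
$\psi_U(x+t_kd)-\psi_U(x)\le f(x+t_kd,u_k)-f(x,u_k)$, condition $UD$ bounds the
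upper limit by $f'(x,u;d)$.
\end{proof}

\begin{remark}
Assume $A_3$ and $A_4$. Then $UD$ holds if the difference quotients of $f$
converge uniformly in $v$, as they do when $V$ is finite. It also holds if $g$
and $h$ are convex in $x$ and $g$ is continuous in $v$. Indeed, for
$0<t\le\tau$ the quotient in $UD$ is then at most
$(g(x+\tau d,v)-g(x,v))/\tau-h'(x,v;d)$. Let $v\to\bar v$ and then
$\tau\downarrow0$.
\end{remark}

The next lemma is the core of the paper. It says that a prevalent rough function
can be touched from above by a smoother cusp of given size at only finitely many
points.

\begin{lemma}\label{finite}
Let $U\subseteq V$ be nonempty and compact, $b:U\to\R$ u.s.c., $L>0$, and
$0\le\beta<\alpha\le1$. For almost every $c\in C^\beta(V)$, the set
\[
E(c):=\big\{v\in U\mid (b+c)(u)\le(b+c)(v)+L\|u-v\|^\alpha\ \ \forall u\in U\big\}
\]
is finite.
\end{lemma}
\begin{proof}
The set $E(c)$ contains the maximizers of $b+c$, so it is nonempty. Since $b$ is
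u.s.c., the graph of $E$ is closed in $C^0(V)\times U$.

Fix $R>0$ at least equal to the diameter of $U$, and put $\rho_k:=2^{-k}R$ for
$k\ge0$. Let $N_k\subseteq U$ be a maximal set with mutual distances at least
$\rho_k$. Every point of $U$ is within $\rho_k$ of $N_k$. Comparing volumes
shows that $|N_k|\le(2^{k+1}+1)^q$, and that a ball of radius $4\rho_k$ contains
at most $9^q$ points of $N_k$. For $z\in N_k$, define the closed sets
\begin{align*}
\mathcal A_{k,z}&:=\{c\mid E(c)\cap\mathbb B_{\rho_k}(z)\ne\emptyset\},\\
\mathcal B_{k,z}&:=\{c\in\mathcal A_{k,z}\mid
2\rho_k\le\|u-z\|\le7\rho_k\mbox{ for some }u\in E(c)\}.
\end{align*}
Let $A_k(c)$ and $B_k(c)$ be the numbers of $z\in N_k$ with
$c\in\mathcal A_{k,z}$ and with $c\in\mathcal B_{k,z}$, respectively. Put
$M_k:=1+\sum_{j=0}^kB_j$. Each of these is a bounded Borel function of $c$.

\emph{Step 1. For every $c$,}
\begin{equation}\label{count}
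A_k(c)\le9^qM_k(c)\qquad\mbox{and}\qquad|E(c)|\le\sup_kM_k(c).
\end{equation}
Choose $v_0\in E(c)$. Inductively, let $v_i$ be a point of the compact set
$E(c)$ farthest from $\{v_0,\dots,v_{i-1}\}$, and let $\delta_i>0$ be its
distance from that set. Stop if $E(c)$ is exhausted. The $\delta_i$ are
nonincreasing, and each lies in exactly one interval $(3\rho_j,6\rho_j]$,
$j\ge0$.

Suppose $\delta_i\in(3\rho_j,6\rho_j]$. Choose $z\in N_j$ within $\rho_j$ of
$v_i$, and an earlier point $u$ with $\|u-v_i\|=\delta_i$. Then
$2\rho_j\le\|u-z\|\le7\rho_j$, so $c\in\mathcal B_{j,z}$. Two points $v_i$ with
the same $j$ are more than $3\rho_j$ apart, so they give different $z$. Hence
\[
P_k:=\{v_0\}\cup\{v_i\mid\delta_i>3\rho_k\}
\]
has at most $M_k(c)$ elements. Letting $k\to\infty$ gives the second inequality
in (\ref{count}). By the choice of the $v_i$, every point of $E(c)$ is within
$3\rho_k$ of $P_k$. Thus every $z$ counted by $A_k(c)$ is within $4\rho_k$ of
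$P_k$, which gives the first inequality.

\emph{Step 2. A random perturbation.} Fix $\gamma\in(\beta,\alpha)$ and put
\[
\chi_{k,z}(v):=\min\Big\{1,\Big(2-\frac{\|v-z\|}{\rho_k}\Big)^+\Big\},\qquad
\xi:=\sum_{k\ge0}\rho_k^\gamma\sum_{z\in N_k}\xi_{k,z}\chi_{k,z},
\]
where the $\xi_{k,z}$ are independent exponential variables of mean $1$. Let
$\Xi_k:=\max_z\xi_{k,z}$. Then $\mathbb E\,\Xi_k\le1+\log|N_k|=O(k+1)$.

For fixed $k$, at most $9^q$ of the $\chi_{k,z}$ are nonzero at any point. So
the $k$th term of $\xi$ has supremum norm at most $9^q\rho_k^\gamma\Xi_k$ and
Lipschitz constant at most $2\cdot9^q\rho_k^{\gamma-1}\Xi_k$. Its $C^\beta$ norm
is therefore $O(\rho_k^{\gamma-\beta}\Xi_k)$. The expectations of these norms
are summable, so the series converges in $C^\beta(V)$ almost surely. Its law is
carried by the closed span of the $\chi_{k,z}$, which is separable.

\emph{Step 3. Fix any $c_0\in C^\beta(V)$, and put $c:=c_0+\xi$ and
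$\varepsilon_k:=16L\rho_k^{\alpha-\gamma}$. Then}
\begin{equation}\label{iso}
\mathbb P(c\in\mathcal B_{k,z})\le\varepsilon_k\,\mathbb P(c\in\mathcal A_{k,z}).
\end{equation}
Condition on all coefficients except $s:=\xi_{k,z}$. Write
$c=c^{(s)}=\tilde c+s\rho_k^\gamma\chi_{k,z}$ and $\varphi_s:=b+c^{(s)}$. The
function $\chi_{k,z}$ takes its maximal value $1$ on $\mathbb B_{\rho_k}(z)$.
Hence a point of $E(c^{(s)})\cap\mathbb B_{\rho_k}(z)$ remains in $E(c^{(s')})$
for all $s'>s$. So the closed set $\{s\ge0\mid c^{(s)}\in\mathcal A_{k,z}\}$ is
empty or a half-line $[s_0,\infty)$. In the first case both conditional
probabilities vanish.

In the second case, fix $v\in E(c^{(s_0)})\cap\mathbb B_{\rho_k}(z)$. Suppose
$c^{(s)}\in\mathcal B_{k,z}$, and take $u\in E(c^{(s)})$ as in the definition of
that set. Then $s\ge s_0$, $\chi_{k,z}(u)=0$ and $\|u-v\|\le8\rho_k$. Using
first $u\in E(c^{(s)})$ and then $v\in E(c^{(s_0)})$, we get
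\begin{align*}
\varphi_{s_0}(v)+(s-s_0)\rho_k^\gamma=\varphi_s(v)
&\le\varphi_s(u)+8L\rho_k^\alpha\\
&=\varphi_{s_0}(u)+8L\rho_k^\alpha\le\varphi_{s_0}(v)+16L\rho_k^\alpha.
\end{align*}
Thus $s\in[s_0,s_0+\varepsilon_k]$. This event has probability at most
$\varepsilon_ke^{-s_0}$, while $s\ge s_0$ has probability $e^{-s_0}$.
Integrating over the other coefficients proves (\ref{iso}).

\emph{Step 4.} Sum (\ref{iso}) over $z$ and use (\ref{count}). For $k\ge1$,
\[
\mathbb EM_k-\mathbb EM_{k-1}=\mathbb EB_k\le\varepsilon_k\,\mathbb EA_k
\le9^q\varepsilon_k\,\mathbb EM_k.
\]
For large $k$ this gives
$\mathbb EM_k\le(1-9^q\varepsilon_k)^{-1}\mathbb EM_{k-1}$. Since
$\sum\varepsilon_k<\infty$, the sequence $\mathbb EM_k$ is bounded. By monotone
convergence, $\sup_kM_k(c_0+\xi)<\infty$ almost surely. As $c_0$ was arbitrary,
the Borel set $\{c\mid\sup_kM_k(c)=\infty\}$ is shy. Outside it, $E(c)$ is
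finite by (\ref{count}).
\end{proof}

The finite reduction of the max function now follows.

\begin{theorem}\label{reduction}
Assume $H_\alpha$. Let $0\le\beta<\alpha$, and let $U\subseteq V$ be nonempty
and compact. For almost every $c\in C^\beta(V)$, the set
$\bigcup_{x\in X}U^c(x)$ is finite for every bounded $X\subseteq\R^n$.
\end{theorem}
\begin{proof}
It suffices to treat the balls $X=\mathbb B_k(0)$, $k\in\mathbb N$, one at a
time. Let $L$ be the constant in $H_\alpha$, and put $b:=f(0,\cdot)$. If
$x\in X$ and $v\in U^c(x)$, then for all $u\in U$,
\[
(b+c)(u)-(b+c)(v)\le\big(f(x,v)-b(v)\big)-\big(f(x,u)-b(u)\big)
\le L\|u-v\|^\alpha.
\]
Thus $v\in E(c)$, and Lemma~\ref{finite} applies.
\end{proof}

For such $c$, the function $\psi_U^c$ is locally a finite maximum. Under $A_3$
it therefore satisfies Danskin's formula at every point.

\section{Constraint Qualifications}\label{CQ}
The conditions of this section are needed only for a fixed instance. Assume
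$A_3$ and $A_4$, let $\bx\in S$, and put
\[
p_j(d):=\sup_{v\in I_j}f'(\bx,v;d),\qquad j=0,1.
\]
We consider two conditions at $\bx$:
\begin{itemize}
\item the generalized Abadie constraint qualification (GACQ):
$\{d\mid p_1(d)\le0\}\subseteq T(\bx;S)$;
\item the tangential error bound (TEB) with constant $\sigma>0$:
$\dist(d,T(\bx;S))\le\sigma p_1(d)^+$ for all $d$.
\end{itemize}
When Danskin's formula holds for the constraints, GACQ is the condition of that
name in \cite{MM}. Up to the value of the constant, the error bound GEBCQ of
\cite{MM} says that $\dist(x,S)\le\sigma\psi_1(x)^+$ near $\bx$. The next result
places TEB between the two.

\begin{proposition}
TEB implies GACQ. If Danskin's formula holds for $\psi_1$ at $\bx$, then GEBCQ
implies TEB with the same constant.
\end{proposition}
\begin{proof}
The first claim holds because $T(\bx;S)$ is closed. The second is trivial if
$\psi_1(\bx)<0$. Otherwise, let $x_t$ be a point of $S$ nearest to $\bx+td$. As
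$t\downarrow0$,
\[
\|(x_t-\bx)/t-d\|\le\sigma\psi_1(\bx+td)^+/t\longrightarrow\sigma p_1(d)^+.
\]
So $(x_t-\bx)/t$ has a cluster point within $\sigma p_1(d)^+$ of $d$, and this
point lies in $T(\bx;S)$.
\end{proof}

The second implication cannot be reversed.

\begin{example}
Take the single constraint $x^4\sin^2(\pi/x)\le0$ on $\R$, with value $0$ at
$\bx=0$. Then $S=\{0\}\cup\{\pm1/k\mid k\ge1\}$ and $T(0;S)=\R$, so TEB holds.
At $x=1/(k+\frac12)$ the constraint value is $x^4$, while
$\dist(x,S)\sim x^2/2$. Hence GEBCQ fails.
\end{example}

\section{Optimality Conditions for Robust DTC Problems}\label{OPT}
We first treat almost every instance, with no constraint qualification, and then
a fixed instance.

\subsection{Problems under Almost Every Perturbation}
Let $\mathcal U$ be the countable family of nonempty sets $V_j\cap B$, where
$j\in\{0,1\}$ and $B$ is a rational ball, that is, a closed ball with rational
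center and radius. The following lemma provides multipliers for small groups of
scenarios.

\begin{lemma}\label{value}
Let $\mathcal C$ be admissible. For almost every $c\in\mathcal C$, the active
scenarios at any local minimizer $\bx$ of $RP_c$ form a set $\{v_1,\dots,v_r\}$
with $r\le n+1$. Moreover, there are $U_1,\dots,U_r\in\mathcal U$ and
multipliers satisfying (\ref{mult}) such that:
\begin{itemize}
\item[(a)] $U_i^c(\bx)=\{v_i\}$ for each $i$;
\item[(b)] near $\bx$, the objective and the feasible set of $RP_c$ are
unchanged when all scenarios outside $\bigcup_iU_i$ are deleted;
\item[(c)] $0\in\hat\partial\big(\sum_i\lambda_i\psi^c_{U_i}\big)(\bx)$.
\end{itemize}
\end{lemma}
\begin{proof}
A \emph{configuration} consists of a rational ball $X\subseteq\R^n$ and pairwise
disjoint sets $U_1,\dots,U_r\in\mathcal U$, at least one of which lies in $V_0$.
There are countably many configurations. Fix one, and put
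$J_j:=\{i\mid U_i\subseteq V_j\}$. Choose smooth functions $\theta_i$ equal to
$1$ on $U_i$ and to $0$ on the other sets of the configuration. Adding
$\sum s_i\theta_i$ to $c$ adds the constant $s_i$ to $\psi^c_{U_i}$. We attach
two shy sets to the configuration.

\emph{The first set.} If $r=n+2$, let $Z$ consist of all $c$ for which there are
$x\in X$ and $y\in\R$ with
\[
\psi^c_{U_i}(x)=y\quad(i\in J_0),\qquad\psi^c_{U_i}(x)=0\quad(i\in J_1).
\]
Otherwise put $Z:=\emptyset$. The set $Z$ is closed, because $X$ is compact and
$\psi^c_{U_i}(x)$ is continuous in $(c,x)$. For $r=n+2$ and any $c$, the set
$\{s\mid c+\sum s_i\theta_i\in Z\}\subseteq\R^{n+2}$ is a locally Lipschitz
image of $X\times\R\subseteq\R^{n+1}$, and so is null. Thus $Z$ is shy.

\emph{The second set.} For $s\in\R^r$, define
\[
m^c(s):=\inf\Big\{\max_{i\in J_0}\big(\psi^c_{U_i}(x)+s_i\big)\ \Big|\
x\in X,\ \psi^c_{U_i}(x)+s_i\le0\ \ (i\in J_1)\Big\}\in\R\cup\{+\infty\}.
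\]
This function is nondecreasing in each $s_i$. It is l.s.c.\ in $c$, since $X$ is
compact. Let $Y$ consist of all $c$ with $m^c(0)<\infty$ for which $m^c$ fails
to be finite near $0$ and Fr\'echet differentiable at $0$.

The set $Y$ is Borel. Indeed, finiteness near $0$ means that
$m^c(\mathbf 1/k)<\infty$ for some $k$. The only candidate for the gradient has
the components $\lim_kk(m^c(e_i/k)-m^c(0))$, where $e_i$ is the $i$th unit
vector. By monotonicity, the inequalities defining differentiability need only
be tested at rational $s$. Finally,
$m^{c+\sum s_i\theta_i}=m^c(s+\cdot)$, so $Y$ is shy by Lemma~\ref{mono}.

\emph{The multipliers.} Let $c$ lie outside the sets $Z$ and $Y$ of all
configurations, and let $\bx$ be a local minimizer of $RP_c$. Suppose there were
at least $n+2$ active scenarios. We could choose $n+2$ of them, including one in
$V_0$, and enclose them in disjoint members of $\mathcal U$. With any rational
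ball containing $\bx$, this would give $c\in Z$. Hence the active scenarios are
$v_1,\dots,v_r$ with $r\le n+1$.

Choose disjoint $U_i\in\mathcal U$ such that $U_i$ is a neighbourhood of $v_i$
in $V$. Then (a) holds. The complement in $V$ of the relative interiors of the
$U_i$ is compact and contains no active scenario. By $A_1$ and $A_2$, its
scenarios stay uniformly inactive near $\bx$, which gives (b).

We can therefore choose a rational ball $X$, with $\bx$ in its interior, for
which $m^c(0)=\psi_0^c(\bx)$. As $c\notin Y$, the gradient
$\lambda:=\nabla m^c(0)$ exists. It is nonnegative by monotonicity. Adding $t$
to every $s_i$ with $i\in J_0$ adds $t$ to $m^c$, so
$\sum_{i\in J_0}\lambda_i=1$.

For $x\in X$, put $s_i(x):=\psi^c_{U_i}(\bx)-\psi^c_{U_i}(x)$. The point $x$ is
feasible in the definition of $m^c(s(x))$ and has the value $m^c(0)$ there.
Since $\|s(x)\|=O(\|x-\bx\|)$,
\[
0\ge m^c(s(x))-m^c(0)=\langle\lambda,s(x)\rangle+o(\|x-\bx\|).
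\]
This is (c).
\end{proof}

Combining this lemma with the finite reduction gives the main result.

\begin{theorem}\label{main}
Assume $A_1$, $A_2$ and $H_\alpha$, and let $0\le\beta<\alpha\le1$. For almost
every $c\in C^\beta(V)$, every local minimizer $\bx$ of $RP_c$ has the following
properties.
\begin{itemize}
\item[(i)] There are $r\le n+1$ active scenarios $v_1,\dots,v_r$. Near $\bx$,
the objective and the feasible set are unchanged when all other scenarios are
deleted.
\item[(ii)] There are multipliers satisfying (\ref{mult}) such that
\[
0\in\hat\partial\Big(\sum_{i=1}^r\lambda_if(\cdot,v_i)\Big)(\bx).
\]
\item[(iii)] If $A_3$ holds, these multipliers satisfy the inclusion
(\ref{new}).
\end{itemize}
\end{theorem}
\begin{proof}
Almost every $c$ satisfies the conclusion of Lemma~\ref{value}, and also that of
Theorem~\ref{reduction} for all $U\in\mathcal U$. Fix such a $c$ and a local
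minimizer $\bx$, and take $v_i$, $U_i$, $\lambda_i$ from the lemma. Near $\bx$,
each $\psi^c_{U_i}$ is a maximum over a fixed finite subset of $U_i$. By (a),
only $v_i$ attains this maximum at $\bx$. By continuity,
\[
\psi^c_{U_i}(x)=f(x,v_i)+c(v_i)\quad\mbox{for all $x$ near $\bx$.}
\]
Now (b) gives (i), and (c) gives (ii). Under $A_3$, (ii) implies
\[
\sum_i\lambda_ih'(\bx,v_i;d)\le\sum_i\lambda_ig'(\bx,v_i;d)\qquad\forall d\in\R^n.
\]
The two sides are the support functions of the compact convex sets in
(\ref{new}), which proves (iii).
\end{proof}

When $UD$ holds, the perturbations may be smooth and $H_\alpha$ is not needed.

\begin{theorem}\label{smooth}
Assume $A_1$--$A_3$ and $UD$, and let $\mathcal C$ be admissible. For almost
every $c\in\mathcal C$, every local minimizer of $RP_c$ has at most $n+1$ active
scenarios, and they satisfy (\ref{new}) for some multipliers as in (\ref{mult}).
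\end{theorem}
\begin{proof}
Apply Lemma~\ref{value}. By (a) and Proposition~\ref{danskin},
$(\psi^c_{U_i})'(\bx;d)=f'(\bx,v_i;d)$. So (c) gives
$\sum_i\lambda_if'(\bx,v_i;d)\ge0$ for all $d$, which is (\ref{new}).
\end{proof}

Theorem~\ref{main} also covers objectives that are differences of two suprema,
the second class studied in \cite[Section 5.2]{MM}.

\begin{corollary}
Let $g$ satisfy $A_1$--$A_3$ and $H_\alpha$ (with $h=0$), and let
$0\le\beta<\alpha$. Let $H(x)=\sup_{u\in W}\ell(x,u)$ be locally Lipschitz, with
each $\ell(\cdot,u)$ tangentially convex. For almost every $c\in C^\beta(V)$,
every local minimizer $\bx$ of
\[
\max_{v\in V_0}\big(g(x,v)+c(v)\big)-H(x)\quad\mbox{subject to}\quad
g(x,v)+c(v)\le0\ \ (v\in V_1)
\]
has $r\le n+1$ active scenarios and multipliers as in (\ref{mult}) with
\[
\co\bigcup_{u:\ \ell(\bx,u)=H(\bx)}\dT\ell(\bx,u)\subseteq
\sum_{i=1}^r\lambda_i\,\dT g(\bx,v_i).
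\]
\end{corollary}
\begin{proof}
Take $h(\cdot,v)=H$ on $V_0$ and $h=0$ on $V_1$. The sets $V_0$ and $V_1$ are at
positive distance, so $A_1$, $A_2$ and $H_\alpha$ hold. Theorem~\ref{main}(ii)
gives $0\in\hat\partial(\sum_i\lambda_ig(\cdot,v_i)-H)(\bx)$. If
$\ell(\bx,u)=H(\bx)$, we may replace $H$ here by its minorant $\ell(\cdot,u)$.
Hence $\ell'(\bx,u;\cdot)\le\sum_i\lambda_ig'(\bx,v_i;\cdot)$, and the inclusion
follows.
\end{proof}

The next example shows that the range $\beta<\alpha$ is sharp for every
$\alpha$.

\begin{example}\label{counter}
Let $n=1$, $V_0=[0,1]$, $V_1=\{2\}$, $h=0$ and $g(x,2)=-1$. For $v\in V_0$, put
\[
g(x,v):=6\eta(x,v^\alpha)-v^\alpha-x,\qquad
\eta(x,a):=\frac{x^2a}{x^2+a^2},\quad\eta(0,0):=0.
\]
The function $\eta$ is positively homogeneous of degree one and smooth away from
the origin, so it is Lipschitz. Thus $A_1$, $A_2$ and $H_\alpha$ hold. For
$v\in V_0$, the function $g(\cdot,v)$ is smooth. Its derivative is $-1$ at $x=0$
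and $-1+12xv^{3\alpha}/(x^2+v^{2\alpha})^2$ at $x\ne0$. For each fixed $x$ this
is continuous in $v$, so $A_3$ and $A_4$ hold.

Let $\alpha\le\beta\le1$ and $\|c\|_{C^\beta}<1/2$. The feasible set is $\R$, so
GEBCQ and GACQ hold trivially. Since $|c(v)-c(0)|\le v^\alpha/2$ on $V_0$, we
have $\psi_0^c(0)=c(0)$. For $|x|\le1$, the choice $v^\alpha=|x|$ gives
\[
\psi_0^c(x)\ge3|x|-|x|-x+c(0)-|x|/2\ge\psi_0^c(0)+|x|/2.
\]
So $\bx=0$ is a local minimizer. However, $\dT g(0,v)=\{-1\}$ for all
$v\in V_0$. Hence both (\ref{old}) and (\ref{new}) fail on an open ball of
$C^\beta(V)$, which is not shy. The case $c=0$ contradicts Theorems 1--3 and
7--9 of \cite{MM}.
\end{example}

We close this subsection with three small examples. In each, the constraint is
inactive.

\begin{example}
(a) Let $V_0$ be the vertex set of a simplex in $\R^n$ with $0$ in its interior,
and let $f(x,v)=\langle v,x\rangle$. For every small $c$, a minimizer exists and
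all $n+1$ multipliers must be positive. So the bound $n+1$ is sharp.

(b) Let $V_0=[-1,1]$ and $f(x,v)=2xv-v^2-x^2/2$. Then $\psi_0(x)=x^2/2$ near the
local minimizer $0$, but the only active scenario gives $-x^2/2$. So
Theorem~\ref{main}(i) can fail at $c=0$ even for polynomial data.

(c) Let $V_0=\{-3,3\}$, $g(x,v)=vx$ and $h(x,v)=|x|$. Then $\psi_0(x)=2|x|$. At
$\bx=0$, the left side of (\ref{new}) is $[-1,1]$ and the right side is a point.
So (\ref{new}) can fail at $c=0$ even with two scenarios.
\end{example}

\subsection{Problems with Fixed Data}
By the last example, the multipliers of a fixed instance must be allowed to
depend on the chosen subgradients of $h$. In this subsection we assume
$A_1$--$A_4$ and fix $\bx\in S$. The sets $I_0$, $I_1$ and $I:=I_0\cup I_1$ are
compact. A \emph{selection} is a map $w:I\to\R^n$ with $w(v)\in\dT h(\bx,v)$ for
all $v$. Put
\[
Q_j(w):=\bigcup_{v\in I_j}\big(\dT g(\bx,v)-w(v)\big),\qquad j=0,1.
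\]
These sets are bounded by $A_2$, and their support functions $p_j^w$ satisfy
$p_j^w\ge p_j$. We consider two multiplier rules.
\begin{itemize}
\item[$(R)$] For every selection $w$, $\ 0\in\cl\co Q_0(w)+\cl\cone Q_1(w)$.
\item[$(R_M)$] For every continuous selection $w$, there are $r\le n+1$
scenarios $v_i\in I$ and multipliers as in (\ref{mult}) such that
\[
\sum_i\lambda_iw(v_i)\in\sum_i\lambda_i\,\dT g(\bx,v_i),\qquad
\sum_{i:\,v_i\in V_1}\lambda_i\le M.
\]
\end{itemize}
Assumption $A_4$ supplies enough continuous selections.

\begin{lemma}\label{select}
For every $d\in\R^n$ and $\varepsilon>0$ there is a continuous selection $w$
with $p_j^w(d)\le p_j(d)+\varepsilon$ for $j=0,1$. For every continuous
selection, the sets $Q_j(w)$ are compact.
\end{lemma}
\begin{proof}
The multifunction $\dT h(\bx,\cdot)$ is lower semicontinuous. Otherwise,
separation would give $v_k\to v$, $y\in\dT h(\bx,v)$, $\delta>0$ and unit
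vectors $d_k\to\bar d$ with
$\langle y,d_k\rangle\ge h'(\bx,v_k;d_k)+\delta$. By $A_2$ and $A_4$ this
implies $\langle y,\bar d\rangle\ge h'(\bx,v;\bar d)+\delta$, which is
impossible.

For $v\in I_j$, Lemma~\ref{mich} now gives a continuous selection $w_v$ with
$\langle w_v(v),d\rangle=h'(\bx,v;d)$. By $A_4$, the set
\[
\{u\in I_j\mid g'(\bx,u;d)-\langle w_v(u),d\rangle<p_j(d)+\varepsilon\}
\]
is an open neighbourhood of $v$ in $I$. Cover $I$ by finitely many such sets,
and combine the corresponding $w_v$ by a subordinate partition of unity. This
gives the required $w$. Finally, $A_2$ and $A_4$ imply that $\dT g(\bx,\cdot)$
has a compact graph, which proves the second claim.
\end{proof}

Suppose $h=0$ on $V_1$. By taking one continuous selection, we see that $R_M$
implies (\ref{old}), and that $R$ implies (\ref{old}) with the closure of the
cone. The converses fail: for $g=0$ and $h=|x|$ on $V_0$, with no active
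constraint, the strict maximizer $0$ satisfies (\ref{old}) but neither rule. The
next result gives the exact content of the two rules.

\begin{proposition}\label{dual}
Rule $R$ holds if and only if $p_0(d)\ge0$ whenever $p_1(d)\le0$. For $M\ge0$,
rule $R_M$ holds if and only if $p_0+Mp_1^+\ge0$ on $\R^n$.
\end{proposition}
\begin{proof}
The set in $R$ is closed and convex. Its support function equals $p_0^w$ on
$\{p_1^w\le0\}$ and $+\infty$ elsewhere. So it contains $0$ exactly when
$p_0^w\ge0$ on $\{p_1^w\le0\}$. We have $p_j^w\ge p_j$, with equality at a given
$d$ if $\langle w(v),d\rangle=h'(\bx,v;d)$ for all $v$. This proves the first
claim.

For continuous $w$, the set $\co Q_0(w)+M\co(\{0\}\cup Q_1(w))$ is compact and
convex, with support function $p_0^w+M(p_1^w)^+$. By Lemma~\ref{select}, all
these sets contain $0$ exactly when $p_0+Mp_1^+\ge0$. Membership of $0$ is the
assertion of $R_M$ with an arbitrary finite number of terms, namely
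$\sum_i\lambda_ia_i=0$ with $a_i\in\dT g(\bx,v_i)-w(v_i)$. Keep the $a_i$ fixed
and minimize $\sum_{v_i\in V_1}\lambda_i$ subject to this equation and
(\ref{mult}). This linear program has $n+1$ equations, so it has an optimal
solution with at most $n+1$ nonzero components.
\end{proof}

We obtain corrected and stronger forms of \cite[Theorems 8 and 9]{MM}.

\begin{theorem}\label{fixed}
Let $\bx$ be a local minimizer of $RP$, and suppose that Danskin's formula holds
for $\psi_0$ at $\bx$. Let $K$ be a common Lipschitz constant of the functions
$f(\cdot,v)$, $v\in V_0$, near $\bx$. Then GACQ implies $R$, and TEB with
constant $\sigma$ implies $R_{K\sigma}$.
\end{theorem}
\begin{proof}
Since $\psi_0$ is locally Lipschitz, local optimality gives
$p_0=\psi_0'(\bx;\cdot)\ge0$ on $T(\bx;S)$. Under GACQ,
Proposition~\ref{dual} yields $R$. The function $p_0$ is $K$-Lipschitz, so under
TEB
\[
p_0(d)\ge-K\dist(d,T(\bx;S))\ge-K\sigma p_1(d)^+\qquad\forall d\in\R^n.
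\]
Proposition~\ref{dual} now yields $R_{K\sigma}$.
\end{proof}

Our last result shows that none of these hypotheses can be weakened.

\begin{theorem}\label{necessary}
\begin{itemize}
\item[(i)] Fix the constraints. Consider all convex objectives, with a single
scenario, that have a local minimum on $S$ at $\bx$. If $R$ holds for all of
them, then GACQ holds. If $R_\sigma$ holds for all those that are $1$-Lipschitz,
then TEB holds with constant $\sigma$.
\item[(ii)] Fix the objective, and suppose that Danskin's formula fails for
$\psi_0$ at $\bx$. Then one can add a linear function to the objective, and
choose finitely many $C^\infty$ constraints satisfying TEB, so that $\bx$ is a
minimizer at which $R$ and every $R_M$ fail.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $d\notin T(\bx;S)$ be a unit vector, and let
$0<\delta<\dist(d,T(\bx;S))\le1$. The function
\[
\varphi(y):=\sqrt{1-\delta^2}\,\|y-\langle y,d\rangle d\|-\delta\langle y,d\rangle
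\]
is sublinear and $1$-Lipschitz. Suppose a unit vector $y$ has $\varphi(y)\le0$.
Then $a:=\langle y,d\rangle\ge0$ and $\|d-ay\|^2=1-a^2\le\delta^2$, so
$y\notin T(\bx;S)$. Thus $\varphi>0$ on $T(\bx;S)\setminus\{0\}$, and therefore
$\varphi(\cdot-\bx)$ has a local minimum on $S$ at $\bx$.

For this objective, $p_0(d)=-\delta$. By Proposition~\ref{dual}, $R$ forces
$p_1(d)>0$, which proves GACQ. Likewise $R_\sigma$ forces
$\delta\le\sigma p_1(d)^+$. Letting $\delta\uparrow\dist(d,T(\bx;S))$ and using
homogeneity proves TEB.

(ii) By the first claim of Proposition~\ref{danskin}, there are a unit vector
$d$, a number $a>p_0(d)$ and a sequence $t_k\downarrow0$ with
$\psi_0(\bx+t_kd)\ge\psi_0(\bx)+at_k$. So $\bx$ minimizes
$\psi_0-a\langle d,\cdot\rangle$ on the closed set
$S':=\{\bx\}\cup\{\bx+t_kd\mid k\in\mathbb N\}$.

Like every closed set, $S'$ is the zero set of a nonnegative $C^\infty$ function
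$\theta$. Complete $d$ to an orthonormal basis $d,d_2,\dots,d_n$, and describe
$S'$ by
\[
\theta(x)\le0,\qquad-\langle d,x-\bx\rangle\le0,\qquad
\pm\langle d_i,x-\bx\rangle\le0\quad(2\le i\le n).
\]
Then $T(\bx;S')=\R_+d$, and TEB holds with $\sigma=\sqrt n$. Since
$\nabla\theta(\bx)=0$, we have $p_1(d)=0$. For the new objective, $p_0(d)$ is
replaced by $p_0(d)-a<0$. By Proposition~\ref{dual}, $R$ and every $R_M$ fail.
\end{proof}

\section{Conclusion}
Assumptions $A_1$--$A_4$ and a constraint qualification do not by themselves
give a tangential multiplier rule for robust problems. For data that are
$\alpha$-H\"older in the uncertain parameter, the failure is exceptional. After
almost every $C^\beta$ perturbation with $\beta<\alpha$, at most $n+1$ fixed
scenarios describe the problem near each local minimizer. The inclusion
(\ref{new}) then holds without $A_4$ and without any constraint qualification.
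For a fixed instance, Danskin's formula together with GACQ or TEB is exactly
what the selection-wise rules require.

The H\"older condition is not among the assumptions of \cite{MM}.
Example~\ref{counter} shows that it cannot be omitted from Theorem~\ref{main}
when $\beta>0$. We do not know whether (\ref{new}) holds for almost every
$c\in C^0(V)$ under $A_1$--$A_4$ alone.

\end{document}
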